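\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,dsfont,algorithm}
\usepackage[noend]{algpseudocode}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\hE}{\widehat{\mathbf{E}}}
\newcommand{\pr}{\mathbf{Pr}}
\newcommand{\var}{\mathbf{Var}}
\newcommand{\cov}{\mathbf{Cov}}
\newcommand{\1}{\mathds{1}}
\newcommand{\eps}{\epsilon}
\newcommand{\x}{\mathbf{x}}
\newcommand{\z}{\mathbf{z}}
\renewcommand{\vec}[1]{\mathbf{#1}}
\newcommand{\Dx}{\mathcal{D}_{\mathbf{x}}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\poly}{\mathrm{poly}}
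\newcommand{\polylog}{\mathrm{polylog}}
\newcommand{\sign}{\mathrm{sign}}
\newcommand{\bias}{\mathrm{bias}}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\dotp}[2]{\langle #1,#2\rangle}

\title{Learning General Halfspaces with Tsybakov Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider PAC learning of halfspaces with an arbitrary threshold under Tsybakov noise with parameters $(\alpha,A)$. The known efficient algorithms for this noise model require the separating hyperplane to pass through the mean of the data. Without this requirement, the best known running time was exponential in $1/\eps$, even for Gaussian data and nearly balanced classes.

We give a proper learner for \emph{every} halfspace under \emph{every} log-concave distribution on $\R^d$. It reaches error $\eps$ with respect to the target in time $d^{\polylog(1/\gamma)}(A/\eps)^{O(1/\alpha)}$, where $\gamma$ is the probability of the smaller class. This is $\poly(d)(A/\eps)^{O(1/\alpha)}$ when both classes have constant probability. For Gaussian data the exponent of $d$ is $O(\log(1/\gamma))$, which matches a known Statistical Query lower bound. We also obtain time $\poly(d)(A/\eps)^{O(1/\alpha)}$ under well-behaved distributions, for thresholds up to a constant.

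The algorithm certifies that a candidate is wrong using polynomials whose degree does not depend on the noise. When the smaller class is too thin to be seen by low-degree polynomials, we locate it from unlabeled data with a semidefinite program.
\end{abstract}

\section{Introduction}

\subsection{Background and Motivation}

A halfspace is a function $f(\x)=\sign(\dotp{\vec v^*}{\x}-t^*)$ on $\R^d$, where $\vec v^*$ is a unit vector and $t^*\in\R$ is the threshold. It is \emph{homogeneous} if $t^*=0$. Linear programming learns halfspaces from clean labels, and much of the later theory asks how much label noise an efficient learner can tolerate. The Tsybakov model~\cite{MT99,Tsy04} is among the most permissive models in which the target remains identifiable. It lets the labels be almost uninformative on an adversarially chosen set of small probability.

\begin{definition}[Learning with Tsybakov Noise]
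Let $\alpha\in(0,1)$ and $A\ge1$. An example $(\x,y)$ is generated by drawing $\x$ from a distribution $\Dx$ and setting $y=-f(\x)$ with probability $\eta(\x)$ and $y=f(\x)$ otherwise. The unknown function $\eta$ satisfies
\[
\pr[\eta(\x)\ge 1/2-t]\le A\,t^{\alpha/(1-\alpha)}\qquad\text{for all }0<t\le1/2 .
\]
Given $\alpha$, $A$, $\eps$ and independent examples, the learner must output a hypothesis $h$ that is $\eps$-close to $f$, meaning that $\pr[h(\x)\ne f(\x)]\le\eps$.
\end{definition}

Diakonikolas, Kontonis, Tzamos and Zarifis~\cite{DKTZ20} gave the first algorithm for this model that beats agnostic learning. It learns homogeneous halfspaces under well-behaved distributions in time $d^{O(\log^2(1/\eps)/\alpha^2)}$. Together with Kane~\cite{DKKTZ20}, they improved the time to $(d/\eps)^{O(1/\alpha)}$ for a similar family, and to $\poly(d)(A/\eps)^{O(1/\alpha^2)}$ for isotropic log-concave distributions.

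All of these results need the decision boundary to pass through the mean of the data. Appending a constant coordinate does not remove this restriction, because the new distribution has no density. Thresholds are in fact a source of hardness. Even for Gaussian data and bounded noise, Statistical Query (SQ) algorithms need complexity $d^{\Omega(\log(1/\gamma))}$ when the smaller class has probability $\gamma$~\cite{DKKTZ22}. This lower bound does not exclude a polynomial dependence on $1/\eps$. However, the known upper bounds for general halfspaces with Tsybakov noise are exponential in $1/\eps$ for Gaussian data and doubly exponential for log-concave data, already when $\gamma=1/4$.

\subsection{Our Contributions}

For a classifier $h$, let $\bias(h)=\min_{s=\pm1}\pr[h(\x)=s]$. Our main result shows that the cost of the threshold and the cost of the noise separate. The exponent of $d$ depends only on the bias, and the exponent of $1/\eps$ depends only on $\alpha$.

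\begin{theorem}[General Halfspaces under Log-Concave Distributions]\label{thm:lc}
Let $\Dx$ be any log-concave distribution on $\R^d$, let $f$ be any halfspace, and let $\eps,\delta\in(0,1/2]$. Put $\gamma=\max\{\eps,\bias(f)\}$. There is an algorithm that is given examples with $(\alpha,A)$-Tsybakov noise and, with probability $1-\delta$, outputs a halfspace $\eps$-close to $f$ using
\[
d^{\,k}\,(A/\eps)^{O(1/\alpha)}\,\polylog(1/\delta)
\]
examples and time, where $k=\polylog(1/\gamma)$. It needs to know neither $\Dx$ nor $\gamma$. If $\Dx$ is promised to be Gaussian, then one can take $k=O(\log(1/\gamma))$.
\end{theorem}

The method also applies to the distributions studied in~\cite{DKTZ20}, which need not be log-concave.

\begin{definition}[Well-Behaved Distributions~\cite{DKTZ20}]
Fix positive constants $L,R,U,B,\beta$. An isotropic distribution is \emph{well-behaved} if each of its two-dimensional orthogonal projections has a density that is at most $U$ everywhere, is at least $L$ on the disc of radius $R$, and gives mass at most $Be^{-\beta t}$ to the points of norm at least $t$, for every $t>0$.
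\end{definition}

This definition guarantees mass only in the disc of radius $R$, so we ask that the boundary of the target cross that disc.

\begin{theorem}[Well-Behaved Distributions]\label{thm:wb}
Let $\Dx$ be well-behaved and let $|t^*|\le R/2$. The guarantee of Theorem~\ref{thm:lc} can be achieved with $\poly(d)(A/\eps)^{O(1/\alpha)}\polylog(1/\delta)$ examples and time.
\end{theorem}

The case $t^*=0$ of Theorem~\ref{thm:wb} strengthens the main theorem of~\cite{DKTZ20} and improves both running times of~\cite{DKKTZ20}. Our main contribution, however, is the treatment of nonzero thresholds. To our knowledge, no algorithm for them with polynomial dependence on $1/\eps$ was known under Tsybakov noise.

Both factors in Theorem~\ref{thm:lc} are needed. The sample size $(1/\eps)^{\Omega(1/\alpha)}$ is necessary information-theoretically (see~\cite{DKTZ20}). Massart noise, where $\eta(\x)\le1/2-b$, is the special case $\alpha=1/2$, $A=1/b$. For Gaussian data, constant $b$ and $\gamma>\eps$, it is shown in~\cite{DKKTZ22} that an SQ learner with excess error $\eps$ needs either tolerance $d^{-\Omega(\log(1/\gamma))}$ or $2^{d^{\Omega(1)}}$ queries. Our Gaussian exponent matches this up to a constant factor. For general log-concave distributions our power of $\log(1/\gamma)$ is large, and we do not know whether it can be reduced to one.

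The bound $k=\polylog(1/\gamma)$ uses the recent proof of the Kannan--Lov\'asz--Simonovits (KLS) conjecture~\cite{BKL26}. The Gaussian bound, Theorem~\ref{thm:wb}, and the polynomial running time for constant $\gamma$ do not depend on it (Remark~\ref{rem:kls}).

\subsection{Overview of Techniques}

We work in the certificate framework of~\cite{DKTZ20}. Write $f=\sign(\ell^*)$ with $\ell^*$ affine. Every weight $F\ge0$ satisfies $\E[F(\x)\,y\,\ell^*(\x)]\ge0$. A weight for which a candidate $h=\sign(\ell)$ does noticeably worse than the target gives a direction in which to improve $\ell$. In~\cite{DKTZ20} the weight is a squared polynomial on a band. It has to amplify a signal of size $\eps^{1/\alpha}$, so its degree grows with $1/\eps$ and $1/\alpha$.

\paragraph{Removing the noise from the degree.}
We use a polynomial only to describe a region. Call $q$ a \emph{witness} if it is nonnegative where $h$ is wrong, nonpositive where $h$ is right, and satisfies $\E[q]\ge\tau\|q\|_2$. This notion does not involve the noise. Suppose that a known linear space contains a witness $q^*$. The functions in this space with bounded norm and mean of order $\tau$ form a convex set, and each of them is positive on a region of probability $\Omega(\tau^2)$. Given such a $q$, weight its positive region by $1/q$. The weighted correlation of $q$ with $yh$ is then the advantage of $h$ over random guessing on that region, while the weighted correlation of $q^*$ is nonpositive. Online gradient descent therefore finds a large region on which $h$ has almost no advantage. By the Tsybakov condition, the target does have an advantage there, so the region is a certificate.

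\paragraph{Constructing witnesses.}
If the boundary of $h$ passes through the data, then $h$ is wrong on a constant fraction of one of the two thin slabs next to its boundary. This gives a witness of constant degree, whatever the bias of $f$. The difficult case is a nearly constant $h$, which errs on a cap of probability about $\gamma$ in an unknown direction. If the distribution extends far enough into the cap, Chebyshev polynomials give a witness of degree $\polylog(1/\gamma)$. This fails for a \emph{shallow} cap, such as a thin layer along a facet of a cube, where a polynomial in the normal direction needs degree about $\gamma^{-1/2}$.

\paragraph{Locating shallow caps.}
A shallow cap can be detected in the unlabeled data. Let $\z$ be $\x$ plus Gaussian noise. When $\z$ lies far beyond the cap, the conditional covariance of $\x$ given $\z$ is tiny in the normal direction, although it is of constant size in most directions. We cannot compute these covariance matrices. However, they satisfy a linear matrix inequality that involves only low-degree moments, and we show that every solution of this inequality carries the same information about the normal. With matrix multiplicative weights, $O(\log d)$ lucky draws from such solutions confine the normal to the vicinity of a subspace of dimension $\polylog(1/\gamma)$. We guess it there and discard most of the distribution while keeping the cap. After $O(\log(1/\gamma))$ such steps the cap is no longer shallow.

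\subsection{Related Work}

For homogeneous halfspaces and $\alpha>1/3$, the active learners of~\cite{ZL21,LZ24} have label complexity nearly linear in $d$, with explicit exponents of $1/\eps$. We do not optimize these exponents.

For general halfspaces, it suffices to reach excess error $\eps'=(\eps/2A)^{1/\alpha}$. Polynomial regression~\cite{KKMS08} does this in time $d^{2^{\poly(1/\eps')}}$ under log-concave distributions. The closest work to ours is~\cite{DKKTZ22}, which treats Gaussian data. It achieves time $d^{O(\log(1/\gamma))}\poly(1/\eps)$ when the noise rate is bounded away from $1/2$ by a constant. Assuming only $\eta\le1/2$, it achieves excess error $\eps'$ in time $d^{O(\log(1/\eps'))}2^{\poly(1/\eps')}$. Recent agnostic learners for general halfspaces under log-concave distributions~\cite{DKM26,Zhe26} guarantee a multiple of the optimal error, which does not identify the target.

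Several of our ingredients come from earlier work. The outer loop and the use of Chebyshev polynomials are from~\cite{DKTZ20}. Witnesses are close relatives of the sign-matching polynomials of~\cite{DKKTZ22}, which are used there to analyze moment tensors. Inverse-margin weights appear in~\cite{DKKTZ20,CKST25,DZ25}, and recentering a band by reweighting appears in~\cite{DKKTZ20}. Conditional covariances under Gaussian noise are the central object of stochastic localization~\cite{Eld13}. The matrix multiplicative weights analysis is standard~\cite{AK07}. Recursive splitting into convex cells, with a search in a subspace of polylogarithmic dimension, is used in~\cite{DKM26} to find moment discrepancies between two distributions.

\section{Preliminaries}

We assume $d\ge2$ and count operations on real numbers, with eigendecomposition as a polynomial-time primitive. We write $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_p$ for the $L^p$ norm of a random variable, and $\hE$ for a sample average. An affine function $\ell$ is identified with its coefficient vector in $\R^{d+1}$, and $h_\ell=\sign(\ell)$, with $\sign(0)=1$. We allow constant hypotheses. The target is $f=h_{\ell^*}$ with $\|\ell^*\|=1$. Let $\nu=1-2\eta\ge0$, so that $\E[y\mid\x]=\nu(\x)f(\x)$. The space of polynomials of degree at most $k$ is $\cP_k$.

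Log-concave distributions are assumed to have densities. A distribution is \emph{rounded} if $\|\E\x\|\le1$ and $\vec I\preceq\cov(\x)\preceq2\vec I$. The next two facts are proved in Appendix~\ref{app:facts}.

\begin{fact}\label{f:tsy}
If $\pr[S]\ge\mu$, then $\E[\nu\1_S]\ge(\mu/2A)^{1/\alpha}$.
\end{fact}

\begin{fact}\label{f:reg}
Let $\Dx$ be well-behaved, or rounded and log-concave. There is a constant $C_1\ge2$ such that $\|\ell(\x)\|_2\le2$ and $\pr[|\ell(\x)|\le\xi]\le C_1\xi^{1/3}$ whenever $\|\ell\|=1$ and $\xi>0$.
\end{fact}

\begin{fact}[Log-Concave Distributions~\cite{LV07,CW01,BL76}]\label{f:lc}
\begin{enumerate}
\item Marginals of log-concave functions are log-concave. Hence log-concavity is preserved by affine maps, independent sums, and conditioning on convex sets.
\item A real log-concave $X$ of variance $1$ has density at most $1$. It satisfies $\pr[X\ge\E X]\ge1/e$ and $\pr[|X-\E X|\ge u]\le e^{1-u}$.
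\item The empirical mean and covariance of $\poly(d,\log(1/\delta))$ examples give, with probability $1-\delta$, an affine map that makes a log-concave distribution rounded.
\item A polynomial $P$ of degree $k\ge1$ in a log-concave vector satisfies $\|P\|_8\le O(k)^k\|P\|_2$.
\item A density equal to $e^{-\|\x\|^2/(2s^2)}$ times a log-concave function has covariance at most $s^2\vec I$.
\end{enumerate}
\end{fact}

\begin{fact}[Poincar\'e Inequality {\cite[Theorem 1.1]{BKL26}}; see also~\cite{BK26}]\label{f:kls}
There is a universal $\psi\ge1$ such that $\var[\phi(\x)]\le\psi^2\,\E\|\nabla\phi(\x)\|^2$ for every rounded log-concave $\x$ and every Lipschitz $\phi$.
\end{fact}

The same inequality holds for $N(0,\psi^2\vec I)$ and is preserved by taking products of distributions. It implies $\pr[|\phi-\E\phi|\ge u]\le O(e^{-\Omega(u/\psi)})$ for every $1$-Lipschitz $\phi$~\cite{GM83}.

\begin{fact}[{\cite[Theorem 3.1]{Haz16}}]\label{f:ogd}
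Consider linear losses with gradients of norm at most $G$ on a closed convex set of diameter at most $2$. Projected online gradient descent with step sizes $2/(G\sqrt t)$ has regret at most $3G\sqrt T$ after $T$ steps.
\end{fact}

\section{Certifying Non-Optimality}

This section shows how to certify that a candidate is far from the target. The main notion is the following.

\begin{definition}[Witness]
A function $q\in L^2(\Dx)$ is a \emph{$\tau$-witness against} a classifier $h$ if $q\,h\,f\le0$ almost surely and $\E[q]\ge\tau\|q\|_2>0$.
\end{definition}

All our witnesses have the form $-h\,\ell^*\,G$ with $G\ge0$, so the sign condition holds automatically. In Sections~\ref{sec:exist} and~\ref{sec:shallow} we build linear spaces that contain a witness when $\Dx$ is log-concave. In Section~\ref{sec:compute} we turn any such space into a certificate.

\subsection{Existence of Low-Degree Witnesses}\label{sec:exist}

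Let $\lambda\ge1$, and let $X$ be a real log-concave variable with standard deviation $\varsigma$ and $\pr[X>0]\ge e^{-\lambda}$. Define the \emph{depth} $\omega=\omega_\lambda(X)>0$ by $\pr[X>\omega\varsigma]=e^{-2\lambda}$. The density bound and the convexity of $z\mapsto-\ln\pr[X>z]$ give, respectively,
\begin{equation}\label{eq:depth}
\omega\ge e^{-\lambda}/2,\qquad\text{and}\qquad \pr[X>z\varsigma]\le e^{-\lambda z/\omega}\quad\text{for }z\ge\omega .
\end{equation}
The tail bound of Fact~\ref{f:lc} gives $\E X\ge-(\lambda+1)\varsigma$. The following lemma is proved in Appendix~\ref{app:cheb}.

\begin{lemma}\label{l:cheb}
Let $X$ be as above, with $\varsigma=1$ and $\E X\le1$. There is a polynomial $r$ of degree at most $404\lambda^2/\omega$ such that
\[
\E[r(X)^8\1\{X\le0\}]\le2,\qquad r\ge e^{3\lambda}\ \text{ on }[\omega,\infty),\qquad \E[r(X)^8]\le e^{O(\lambda)} .
\]
\end{lemma}

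The last bound does not depend on the degree. This is what keeps the strength of our witnesses polynomial in $\gamma$.

\begin{corollary}\label{c:convex}
Let $\Dx$ be log-concave and let $K$ be a convex set of positive probability on which $h$ equals a constant $s$. Suppose that $\pr[f\ne s\mid K]\ge e^{-\lambda}$, and let $\omega$ be the depth of $-s\ell^*(\x)$ conditioned on $K$. Then $\1_K\cP_k$ contains an $e^{-O(\lambda)}\sqrt{\pr[K]}$-witness against $h$, where $k=O(1+\lambda^2/\omega)\le O(\lambda^2e^\lambda)$.
\end{corollary}

\begin{proof}
Condition on $K$ and let $X$ be $-s\ell^*(\x)$ scaled to variance $1$. It suffices to find $r$ with $\E[Xr(X)^2]\ge e^{-O(\lambda)}\|Xr(X)^2\|_2$, since then $\1_KXr(X)^2$ is the required witness. If $\E X>1$, take $r=1$. Otherwise take $r$ from Lemma~\ref{l:cheb}. By~\eqref{eq:depth} and Cauchy--Schwarz,
\[
\E[Xr^2]\ge\omega e^{6\lambda}e^{-2\lambda}-2^{1/4}\|X\|_2\ge e^{3\lambda}/2-2^{1/4}(\lambda+2)\ge1 .
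\]
Also $\|Xr^2\|_2\le\|X\|_4\|r^2\|_4\le e^{O(\lambda)}$.
\end{proof}

For a candidate that is not nearly constant, the next lemma provides a set $K$ to which the corollary applies with $\lambda=3$.

\begin{lemma}[Slabs]\label{l:slab}
Let $\Dx$ be rounded and log-concave, and let $h=\sign(Y)$, where $Y=\dotp{\vec v}{\x}-t$ and $\|\vec v\|=1$. Let $0<\sigma\le\min\{\eps/4,1/16\}$ and $H_i=\{i\sigma\le Y<(i+1)\sigma\}$. If $\pr[h\ne f]>\eps$ and $\bias(h)>2\sigma$, then some $H\in\{H_{-1},H_0\}$ has $\pr[H]\ge\sigma^3$ and $\pr[h\ne f\mid H]\ge1/8$.
\end{lemma}

\begin{proof}
For a convex set $K$, the numbers $\pr[K\cap H_i]$ are values of a log-concave function of $i$, and each is at most $\sigma$. Therefore
\begin{equation}\label{eq:decay}
\pr[K\cap\{Y\ge0\}]>2\sigma\quad\Longrightarrow\quad\pr[K\cap H_0]\ge\tfrac12\pr[K\cap H_{-1}],
\end{equation}
because otherwise the terms with $i\ge0$ would be at most $2^{-i}\sigma$. The same holds with the two sides exchanged. Taking $K=\R^d$ shows that $\pr[H_0]$ and $\pr[H_{-1}]$ are within a factor $2$ of each other.

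By Chebyshev's inequality, all but $\sigma$ of the mass of $Y$ lies in an interval of length $2\sqrt{2/\sigma}$. This interval meets at most $\sigma^{-2}$ slabs. Hence each side of the boundary contains a slab of probability at least $\sigma^3$. By log-concavity, $H_{-1}$ and $H_0$ also have probability at least $\sigma^3$.

By symmetry, assume that $K=\{f=-1\}$ satisfies $\pr[K\cap\{Y\ge0\}]>\eps/2\ge2\sigma$. If $h$ is wrong on at least half of $H_{-1}$, we are done. Otherwise~\eqref{eq:decay} gives $\pr[K\cap H_0]\ge\pr[H_{-1}]/4\ge\pr[H_0]/8$.
\end{proof}

It remains to handle constant candidates. For Gaussian data this is a short computation.

\begin{lemma}\label{l:gauss}
If $\Dx$ is Gaussian and $\pr[f\ne s]\ge e^{-\lambda}$, then $\cP_{O(\lambda)}$ contains an $e^{-O(\lambda)}$-witness against the constant classifier $s$.
\end{lemma}

\begin{proof}
Up to positive scaling, $-s\ell^*(\x)=g-t$ with $g\sim N(0,1)$ and $t\le\sqrt{2\lambda}$. Let $k$ be the least integer with $\sqrt{k+1}\ge1+2\sqrt{2\lambda}$. Let $r$ be the sum of the orthonormal Hermite polynomials of degrees $k$ and $k+1$. The three-term recurrence gives
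\[
\E[(g-t)r(g)^2]=2(\sqrt{k+1}-t)\ge2(1+|t|).
\]
By Gaussian hypercontractivity, $\|(g-t)r^2\|_2\le\|g-t\|_4\|r\|_8^2\le4(1+|t|)7^{k+1}$.
\end{proof}

\subsection{Locating a Shallow Cap}\label{sec:shallow}

The main result of this subsection is the log-concave counterpart of Lemma~\ref{l:gauss}. Throughout, $\lambda\ge1$ is an integer, $C_0$ is a sufficiently large absolute constant, and
\[
\Lambda=C_0\psi\lambda,\qquad\rho=\Lambda^{-2},\qquad p=e^{-\Lambda^{12}},\qquad J=\Lambda^{26}.
\]
Implicit constants do not depend on $C_0$ or $\psi$.

\begin{proposition}\label{p:cap}
Let $\Dx$ be log-concave. There is an algorithm that uses only unlabeled examples, runs in time $d^{\Lambda^{O(1)}}$, and outputs a list of polyhedra with the following property. If $\pr[f\ne s]\ge e^{-\lambda}$, then with probability at least $1/2$ the list has a member $K$ such that $\1_K\cP_{O(\Lambda^{17})}$ contains an $e^{-O(\lambda)}$-witness against the constant classifier $s$.
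\end{proposition}

Corollary~\ref{c:convex} handles caps of depth more than $\Lambda^{-15}$. Until the proof of the proposition we therefore make the following assumption, in which $\vec v$ and $t$ are unknown:
\begin{equation}\label{eq:shallow}
\begin{gathered}
\x\text{ is rounded and log-concave},\qquad X=\dotp{\vec v}{\x}-t,\qquad\|\vec v\|=1,\\
\pr[X>0]\ge e^{-\lambda},\qquad\omega_\lambda(X)\le\Lambda^{-15}.
\end{gathered}
\end{equation}
Here $1\le\varsigma\le\sqrt2$, so $\omega\varsigma\le\Lambda^{-14}$. Since $\pr[X\ge\E X]\ge1/e>e^{-2\lambda}$, we have $-\sqrt2(\lambda+1)\le\E X\le\omega\varsigma$. Together with~\eqref{eq:depth}, this gives
\begin{equation}\label{eq:basic}
1+t^2\le\Lambda^2,\qquad\|X\|_8\le\Lambda,\qquad\pr[X>\rho]\le e^{-\Lambda^{12}},\qquad\pr[0<X\le\rho]\ge e^{-\lambda}/2 .
\end{equation}

Let $\z=\x+\psi\vec g$, where $\vec g\sim N(0,\vec I)$ is independent of $\x$, and let $Z=\dotp{\vec v}{\z}-t$. We first show that reweighting by a polynomial of the noisy value $Z$ can concentrate $X$ near $0$.

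\begin{lemma}\label{l:pin}
There is a polynomial $r$ of degree at most $\Lambda^{23}$ such that
\[
\E[r(Z)^2]=1,\qquad\E[r(Z)^2X^2]\le2\rho^2,\qquad\E[r(Z)^8]\le e^{O(\Lambda^{11})}.
\]
\end{lemma}

\begin{proof}
Let $b=\Lambda^5$ and $\lambda'=\Lambda^{11}$. We have $\pr[Z>2b]\ge e^{-\lambda}\pr[N(0,1)>2b]\ge e^{-\lambda'}$. The variable $Z-b$ is log-concave, has negative mean, and has standard deviation at most $b$. Thus $\omega_{\lambda'}(Z-b)\ge1$. After rescaling, Lemma~\ref{l:cheb} gives a polynomial $r=r(Z)$ of degree at most $404\Lambda^{22}$ with
\[
\E[r^8\1\{Z\le b\}]\le2,\qquad\E[r^2]\ge e^{4\lambda'},\qquad\E[r^8]\le e^{O(\lambda')}.
\]

We bound $\E[r^2X^2]$ on four events that cover the space. The event $|X|\le\rho$ contributes at most $\rho^2\E[r^2]$. The event $Z\le b$ contributes at most $2\Lambda^2$. By H\"older's inequality and~\eqref{eq:basic}, the event $X>\rho$ contributes at most $\|r^2\|_4\Lambda^2e^{-\Lambda^{12}/4}\le1$.

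The last event is $\{Z>b,\ X<-\rho\}$. Let $\varphi$ be the density of $N(0,\psi^2)$ and fix $z>b$. For $x<-\rho$ we have $\varphi(z-x)\le\varphi(z)e^{-b\rho/\psi^2}\le\varphi(z)e^{-\Lambda}$. For $0<x\le\rho$ we have $\varphi(z-x)\ge\varphi(z)$. By Bayes' rule and~\eqref{eq:basic},
\[
\E[X^2\1\{X<-\rho\}\mid Z=z]\le2e^{\lambda-\Lambda}\Lambda^2\le\rho^2/2 .
\]
In total, $\E[r^2X^2]\le\frac32\rho^2\E[r^2]+2\Lambda^2+1\le2\rho^2\E[r^2]$. Dividing $r$ by $\|r\|_2\ge1$ completes the proof.
\end{proof}

Let $\vec C(\z)=\cov(\x\mid\z)$. Lemma~\ref{l:pin} implies that $\vec v^\top\vec C(\z)\vec v$ is sometimes small. We next show that $\vec C(\z)$ is very rarely small in many directions at once. Call a matrix $\Sigma$ \emph{spread} if $0\preceq\Sigma\preceq\vec I/J$ and $1/2\le\tr\,\Sigma\le1$.

\begin{lemma}\label{l:cov}
We have $0\preceq\vec C(\z)\preceq\psi^2\vec I$. For every spread $\Sigma$, $\ \pr[\tr(\Sigma\vec C(\z))<1/50]\le p/10^4$.
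\end{lemma}

\begin{proof}
The first claim is Item 5 of Fact~\ref{f:lc}. Let $\vec m(\z)=\E[\x\mid\z]$. Differentiating Bayes' formula gives $\nabla\vec m=\vec C/\psi^2$. The pair $(\x,\psi\vec g)$ satisfies the inequality of Fact~\ref{f:kls}, so for every unit $\vec u$,
\[
\var[\dotp{\vec u}{\vec m(\z)}]\le2\psi^{-2}\,\E\|\vec C\vec u\|^2\le2\,\E[\vec u^\top\vec C\vec u].
\]
By the law of total variance, $1\le\var[\dotp{\vec u}{\x}]\le3\E[\vec u^\top\vec C\vec u]$. Hence $\E\,\vec C\succeq\vec I/3$.

Let $\Phi=\|\Sigma^{1/2}(\x-\vec m(\z))\|$. As a function of $(\x,\psi\vec g)$, the vector $\x-\vec m(\z)$ has Jacobian $[\,\vec I-\vec C/\psi^2,\ -\vec C/\psi^2\,]$, whose operator norm is at most $1$. So $\Phi$ is $J^{-1/2}$-Lipschitz. We have $\E[\Phi^2\mid\z]=\tr(\Sigma\vec C(\z))$. Thus $\E\Phi^2\ge1/6$, and since $\var[\Phi]\le\psi^2/J$, also $\E\Phi\ge0.4$. Concentration gives
\[
\pr[\Phi\le0.2]\le O\big(e^{-\Omega(\sqrt J/\psi)}\big)\le p/(2\cdot10^4),
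\]
because $\sqrt J/\psi\ge C_0\Lambda^{12}$. Finally, whenever $\tr(\Sigma\vec C(\z))<1/50$, Markov's inequality gives $\pr[\Phi\le0.2\mid\z]\ge1/2$.
\end{proof}

The next lemma is the key step. It replaces the unknown matrices $\vec C(\z)$ by a solution of a semidefinite program.

\begin{lemma}\label{l:sdp}
There is an algorithm that is given a spread $\Sigma$, runs in time $d^{\Lambda^{O(1)}}$, and with probability at least $p/2$ outputs a matrix $\vec M$ with
\[
0\preceq\vec M\preceq\psi^2\vec I,\qquad\tr(\Sigma\vec M)\ge1/100,\qquad\vec v^\top\vec M\vec v\le20\rho^2 .
\]
\end{lemma}

\begin{proof}
Let $k=\lfloor\Lambda^{23}\rfloor$ and $\xi=\rho^2/\Lambda^2$. Draw $N=d^{\Lambda^{O(1)}}$ independent pairs $(\x_i,\z_i)$. Find symmetric matrices $\vec M_1,\dots,\vec M_N$ such that
\begin{align}
&0\preceq\vec M_i\preceq\psi^2\vec I\quad\text{for all }i,\label{eq:s1}\\
&\hE\big[\max\{0,\,1/50-\tr(\Sigma\vec M_i)\}\big]\le p/100,\label{eq:s2}\\
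&\hE\big[\vec a(\z_i)^\top\vec M_i\,\vec a(\z_i)\big]\le\hE\big[(\dotp{\vec a(\z_i)}{\x_i}-a_0(\z_i))^2\big]+\xi\,\hE\big[\|\vec a(\z_i)\|^2+a_0(\z_i)^2\big],\label{eq:s3}
\end{align}
where~\eqref{eq:s3} must hold for all $\vec a\in\cP_k^d$ and $a_0\in\cP_k$. Output $\vec M_i$ for a uniformly random $i$. Both sides of~\eqref{eq:s3} are quadratic forms in the coefficients of $(\vec a,a_0)$, so it is a single linear matrix inequality of size $d^{O(k)}$.

\emph{Feasibility.} We claim that $\vec M_i=\vec C(\z_i)$ is feasible with probability at least $0.9$. Lemma~\ref{l:cov} gives~\eqref{eq:s1}. With Markov's inequality, it also bounds the left side of~\eqref{eq:s2} by $p/200$ with probability at least $0.99$. A conditional variance is at most any conditional mean squared deviation, so
\[
\E[\vec a(\z)^\top\vec C(\z)\vec a(\z)]\le\E[(\dotp{\vec a(\z)}{\x}-a_0(\z))^2].
\]
Write the three averages in~\eqref{eq:s3} as matrices in a basis of $\cP_k$ that is orthonormal for the law of $\z$. By Item 4 of Fact~\ref{f:lc}, each entry is an average of independent terms of variance at most $\psi^4O(k)^{4k}$. By Chebyshev's inequality, with probability $0.99$ all three matrices are within $\xi/8$ of their means in operator norm. The mean of the third is the identity. Hence~\eqref{eq:s3} holds with slack at least $\xi/2$ on unit coefficient vectors.

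Because of the slack in~\eqref{eq:s2} and~\eqref{eq:s3}, a feasible point can be found in time $d^{\Lambda^{O(1)}}$. It suffices to approximately minimize the larger of the two violations over the set~\eqref{eq:s1}, writing~\eqref{eq:s3} in an empirically orthonormal basis.

\emph{Every feasible point works.} Let $r$ be the polynomial of Lemma~\ref{l:pin} and put $r_i=r(Z_i)$. By the moment bounds in that lemma and in~\eqref{eq:basic}, with probability at least $0.9$,
\[
\hE[r_i^2]\in[1/2,2],\qquad\hE[r_i^2X_i^2]\le3\rho^2,\qquad\hE[r_i^4]\le e^{O(\Lambda^{11})}.
\]
Apply~\eqref{eq:s3} with $\vec a=r(Z)\vec v$ and $a_0=t\,r(Z)$. This gives
\[
\hE[r_i^2\,\vec v^\top\vec M_i\vec v]\le3\rho^2+2\xi(1+t^2)\le5\rho^2 .
\]
Let $I=\{i:\vec v^\top\vec M_i\vec v\le20\rho^2\}$. Then $\hE[r_i^2\1\{i\notin I\}]\le1/4$, so $\hE[r_i^2\1\{i\in I\}]\ge1/4$. By Cauchy--Schwarz, $|I|/N\ge1/(16\hE[r_i^4])\ge2p$. By~\eqref{eq:s2}, at most $pN$ indices have $\tr(\Sigma\vec M_i)<1/100$. So at least $pN$ indices have all the required properties.
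\end{proof}

We now use these matrices to approximate $\vec v$ and zoom in on the cap.

\begin{lemma}\label{l:zoom}
Under~\eqref{eq:shallow}, an algorithm running in time $d^{\Lambda^{O(1)}}$ outputs, with probability at least $d^{-\Lambda^{O(1)}}$, a set $K'=\{\dotp{\vec u}{\x}>t'\}$ such that $\pr[K']\le1/10$ and $\pr[K'\mid X>0]\ge1/2$.
\end{lemma}

\begin{proof}
Let $T=\lceil800\psi^2\ln d\rceil$. For $j=1,\dots,T$, define matrices as follows. Let
\[
\vec W_j=\exp\Big(-\sum_{i<j}\vec G_i\Big),\qquad\Sigma_j=\vec W_j/\tr\,\vec W_j .
\]
Let $\vec P_j$ project onto the eigenvectors of $\Sigma_j$ with eigenvalue above $1/J$. Its rank is at most $J$. If $\tr(\Sigma_j\vec P_j)\ge1/2$, put $\vec M_j=0$. Otherwise $(\vec I-\vec P_j)\Sigma_j$ is spread, and we obtain $\vec M_j$ by applying Lemma~\ref{l:sdp} to it with fresh examples. Put $\vec G_j=(\vec M_j+\vec P_j)/(2\psi^2)$.

With probability at least $(p/2)^T=d^{-\Lambda^{O(1)}}$, all calls succeed. Then $0\preceq\vec G_j\preceq\vec I$ and $\tr(\Sigma_j\vec G_j)\ge1/(200\psi^2)$ for every $j$. The Golden--Thompson inequality and $e^{-\vec G_j}\preceq\vec I-\vec G_j/2$ give
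\[
\tr\,\vec W_{j+1}\le\tr(\vec W_je^{-\vec G_j})\le\big(1-1/(400\psi^2)\big)\tr\,\vec W_j .
\]
So the least eigenvalue of $\sum_j\vec G_j$ is at least $T/(400\psi^2)-\ln d\ge T/(800\psi^2)$. The averages $\overline{\vec M}$ and $\overline{\vec P}$ therefore satisfy
\[
\overline{\vec M}+\overline{\vec P}\succeq\vec I/400,\qquad\tr\,\overline{\vec P}\le J,\qquad\vec v^\top\overline{\vec M}\vec v\le20\rho^2 .
\]
Let $E$ be the span of the eigenvectors of $\overline{\vec M}$ with eigenvalue below $1/800$. The first two bounds give $\dim E\le800J$. The third shows that $\vec v$ is within $\sqrt{16000}\,\rho\le127\rho$ of $E$.

Choose $\vec u$ uniformly from the ball of radius $2$ in $E$, and $t'$ uniformly from $[-2\Lambda,2\Lambda]$. With probability at least $(\rho/2)^{800J}/(200\Lambda)$, we have $\|\vec u-\vec v\|\le128\rho$ and $t'\in[t-0.04,\,t-0.02]$. In that case the tail bound of Fact~\ref{f:lc} gives
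\[
\pr[\,|\dotp{\vec u-\vec v}{\x}|>0.02\,]\le e^{1-\Omega(\Lambda^2)}\le e^{-\lambda}/100 .
\]
Outside this event, $X>0$ implies $\x\in K'$, and $\x\in K'$ implies $X>-0.06$. The first implication gives $\pr[K'\mid X>0]\ge0.99$. Since $X$ has density at most $1$, the second gives $\pr[K']\le0.01+0.06+\rho+\pr[X>\rho]\le1/10$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{p:cap}]
One run of the algorithm starts from $K_0=\R^d$. For $j=0,\dots,\lambda-1$, it rounds the conditional distribution on $K_j$, applies Lemma~\ref{l:zoom} in the new coordinates, and sets $K_{j+1}=K_j\cap K'$. It adds every $K_j$ to the list. Examples from $K_j$ are obtained by rejection sampling, and the run is abandoned if a step needs more than $2e^{2\lambda}$ draws per example on average.

Let $X=-s\ell^*(\x)$. Call $K_j$ shallow if the depth of $X$ conditioned on $K_j$ is at most $\Lambda^{-15}$. Depth is unchanged by affine changes of coordinates and by positive scaling of $X$. Suppose that $K_0,\dots,K_{j-1}$ are shallow and that the corresponding steps succeeded. By induction,
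\[
\pr[X>0\mid K_j]\ge5^je^{-\lambda},\qquad\pr[K_j\cap\{X>0\}]\ge2^{-j}e^{-\lambda}.
\]
The first bound forces $j<\lambda$, and then the second gives $\pr[K_j]\ge e^{-2\lambda}$. If $K_j$ is shallow too, then~\eqref{eq:shallow} holds once rounding has succeeded. Rejection sampling stays within its budget with probability at least $1/2$, independently of the accepted values. So the next step succeeds with probability at least $d^{-\Lambda^{O(1)}}$.

Hence, with probability at least $d^{-\Lambda^{O(1)}}$, the run reaches a set $K_j$ that is not shallow and satisfies both bounds. Corollary~\ref{c:convex} gives the required witness on this set. Performing $d^{\Lambda^{O(1)}}$ independent runs raises the success probability to $1/2$.
\end{proof}

\subsection{Efficiently Computing the Certificate}\label{sec:compute}

We now show that a space containing a witness yields a large region on which the candidate is hardly better than a coin flip. This step makes no assumption on $\Dx$, and uses only that $\nu\ge0$.

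\begin{proposition}\label{p:cert}
There is an algorithm that is given a classifier $h$, functions $\phi_1,\dots,\phi_m$ spanning a space $V$, and $\tau,\xi\in(0,1)$. It uses $\poly(m/(\tau\xi))$ labeled examples, function evaluations and time, and outputs a set $S$. If $V$ contains a $\tau$-witness against $h$, then with probability at least $1/2$,
\[
\pr[S]\ge\tau^2/100\qquad\text{and}\qquad\E[y\,h(\x)\1_S(\x)]\le\xi .
\]
\end{proposition}

\begin{proof}
Let $\theta=\tau/8$ and draw $N=\poly(m/(\tau\xi))$ examples. Define
\[
Q=\{q\in V:\hE[q^2]\le1,\ \hE[q]\ge2\theta\},\qquad S_q=\{q\ge\theta\},\qquad F_q=\1_{S_q}/q,
\]
with $F_q=0$ outside $S_q$. For $q\in Q$, Cauchy--Schwarz gives $2\theta\le\theta+\hE[\1_{S_q}]^{1/2}$. Thus $\hE[\1_{S_q}]\ge\theta^2$.

Scale the witness $q^*$ so that $\|q^*\|_2=1/3$ and $\E[q^*]\ge\tau/3$. By the inequalities of Markov and Chebyshev, $q^*\in Q$ with probability at least $3/4$.

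The sets $S=\{\theta\le q<b\}$, with $q\in V$ and $b\le\infty$, form a class of VC dimension $O(m)$. For every fixed square-integrable $\chi$, the maximal inequality for VC classes~\cite[Theorems 2.6.4 and 2.14.1]{vdVW96} states that
\[
\E\sup_S\big|(\hE-\E)[\chi\1_S]\big|\le O(\sqrt{m/N})\,\|\chi\|_2 .
\]
So with probability at least $3/4$, these deviations are at most $\xi\theta^2/4$ for all three choices $\chi\in\{1,\,yh,\,yhq^*\}$. Assume that this holds and that $q^*\in Q$.

For every $q\in V$, the sign condition gives $\E[yhF_qq^*]=\E[\nu F_q\,fhq^*]\le0$. Since $F_q=\int_0^{1/\theta}\1\{\theta\le q<1/u\}\,du$, it follows that
\begin{equation}\label{eq:comparator}
\hE[yhF_qq^*]\le\xi/4\qquad\text{for all }q\in V .
\end{equation}

Identify functions with their values on the sample, with inner product $\hE[qq']$. Then $Q$ is the intersection of a subspace, the unit ball and a halfspace, so projecting onto it is easy. Run online gradient descent on $Q$, where the loss at the iterate $q_t$ is the linear map $q\mapsto\hE[yhF_{q_t}q]$. Its gradient has norm at most $1/\theta$, and its value at $q_t$ is $\hE[yh\1_{S_{q_t}}]$. After $\lceil(12/(\theta\xi))^2\rceil$ steps, Fact~\ref{f:ogd} and~\eqref{eq:comparator} show that some iterate has $\hE[yh\1_{S_{q_t}}]\le\xi/2$.

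Output $S_q$ for any $q\in V$ that agrees with this iterate on the sample. The deviation bounds give $\pr[S_q]\ge3\theta^2/4\ge\tau^2/100$ and $\E[yh\1_{S_q}]\le\xi$.
\end{proof}

\section{Learning the Target Halfspace via Online Gradient Descent}

In this section we reduce learning to finding spaces that contain witnesses, and then prove the main theorems.

A \emph{witness finder of cost $m$} is a randomized procedure that is given a unit $\ell$ and access to examples. It runs in time $m$ and outputs at most $m$ functions, each of which can be evaluated in time $m$. We say that $\ell$ is \emph{$\tau$-exposed} if, with probability at least $1/2$, the span of these functions contains a $\tau$-witness against $h_\ell$.

\begin{theorem}[From Witnesses to Learning]\label{thm:red}
Let $\Dx$ be as in Fact~\ref{f:reg}, and let $\tau\le1/2$. Given a witness finder of cost $m$ and examples with $(\alpha,A)$-Tsybakov noise, Algorithm~\ref{alg} runs in time $\poly(m,d)(A/\tau)^{O(1/\alpha)}\polylog(1/\delta)$. With probability $1-\delta$, it returns a unit $\ell$ that is not $\tau$-exposed.
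\end{theorem}

The algorithm uses the parameters
\[
\mu=\frac{\tau^2}{400},\quad
\kappa=\Big(\frac{\mu}{2C_1}\Big)^3\sqrt{\frac\mu8}\,\Big(\frac{\mu}{2A}\Big)^{1/\alpha},\quad
\xi=\frac{\kappa}{12},\quad
\zeta=\Big(\frac{\xi}{C_1}\Big)^3,\quad
T=\Big\lceil\Big(\frac{18}{\kappa\zeta}\Big)^2\Big\rceil+1 .
\]

\begin{algorithm}[ht]
\caption{Learning from a Witness Finder}\label{alg}
\begin{algorithmic}[1]
\State $\vec w\gets\vec 0\in\R^{d+1}$
\For{$t=1,\dots,T$}
\State $\ell\gets\vec w/\|\vec w\|$, or any unit vector if $\vec w=\vec 0$
\For{$O(\log(T/\delta))$ independent trials}
\State Run the witness finder on $\ell$, and then Proposition~\ref{p:cert}, to obtain a set $S$
\State Estimate $\pr[S]$ and $\E[yh_\ell\1_S]$ within $\xi$ from fresh examples
\State Accept $S$ if the first estimate is at least $3\mu$ and the second is at most $2\xi$
\EndFor
\If{no set was accepted} \Return $\ell$
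\EndIf
\State For an accepted $S$, let $F=\1_S/\max\{|\ell|,\zeta\}$ and $\vec g=\E[F(\x)\,y\,(\x,1)]$
\State Compute $\widehat{\vec g}$ with $\|\widehat{\vec g}-\vec g\|\le\xi$ from fresh examples
\State $\vec w\gets$ the projection of $\vec w+\frac{2\zeta}{3\sqrt t}\,\widehat{\vec g}$ onto the unit ball
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{proof}[Proof of Theorem~\ref{thm:red}]
Each coordinate of $F(\x)y(\x,1)$ has second moment at most $4/\zeta^2$. Using medians of means, we can therefore make all estimates accurate with probability $1-\delta/2$ within the stated time. Assume that they are accurate.

Since $\xi\le\mu$, every set that satisfies the conclusion of Proposition~\ref{p:cert} is accepted. If $\ell$ is $\tau$-exposed, each trial produces such a set with probability at least $1/4$. So the probability of ever returning an exposed $\ell$ is at most $\delta/2$. It remains to show that the algorithm returns.

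An accepted set has $\pr[S]\ge2\mu$ and $\E[yh_\ell\1_S]\le3\xi$. By Fact~\ref{f:reg},
\[
\dotp{\vec g}{\ell}=\E\big[yh_\ell\1_S\min\{1,|\ell|/\zeta\}\big]\le3\xi+\pr[|\ell|\le\zeta]\le4\xi .
\]
By the same fact, each of the events $|\ell^*|\le(\mu/2C_1)^3$ and $|\ell|\ge\sqrt{8/\mu}$ has probability at most $\mu/2$. Removing them from $S$ leaves a set of probability at least $\mu$. Fact~\ref{f:tsy} applied to this set gives
\[
\dotp{\vec g}{\ell^*}=\E[F\,\nu\,|\ell^*|]\ge\kappa .
\]
Since $\vec w=\|\vec w\|\ell$ with $\|\vec w\|\le1$, we obtain $\dotp{\widehat{\vec g}}{\ell^*-\vec w}\ge\kappa-6\xi=\kappa/2$. Also $\|\widehat{\vec g}\|\le2/\zeta+\xi\le3/\zeta$. If all $T$ rounds made an update, Fact~\ref{f:ogd} for the losses $-\dotp{\widehat{\vec g}}{\cdot}$ would give $T\kappa/2\le9\sqrt T/\zeta$. This contradicts the choice of $T$.
\end{proof}

We can now prove the main results.

\begin{proof}[Proof of Theorem~\ref{thm:lc}]
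The problem is invariant under invertible affine maps, so by Fact~\ref{f:lc} we may assume that $\Dx$ is rounded. Let $C_2\ge1$ be a constant such that the witnesses in Proposition~\ref{p:cap} and Lemma~\ref{l:gauss} have strength at least $e^{-C_2\lambda}$. Put
\[
\lambda_{\max}=\lceil\ln(2/\eps)\rceil,\qquad\tau_0=e^{-C_2\lambda_{\max}},\qquad\sigma=\tau_0^2/8\le\eps^2/32 .
\]

For an integer $1\le\lambda\le\lambda_{\max}$, define a witness finder as follows. On input $\ell$, let $h=h_\ell$. Let $V_0$ be the sum of the spaces $\1_K\cP_{O(\Lambda^{17})}$ over the list from Proposition~\ref{p:cap}. In the Gaussian case, let $V_0=\cP_{O(\lambda)}$ instead. The finder outputs a spanning set of
\[
\1_{H_{-1}}\cP_{O(1)}+\1_{H_0}\cP_{O(1)}+\1\{h=1\}V_0+\1\{h=-1\}V_0 .
\]
Here $H_{-1},H_0$ are the slabs of Lemma~\ref{l:slab}, which are omitted if $\ell$ is constant. The cost is $d^{\Lambda^{O(1)}}$ in general and $d^{O(\lambda)}$ in the Gaussian case.

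Suppose that $\pr[h\ne f]>\eps$. If $\bias(h)>2\sigma$, then Lemma~\ref{l:slab} and Corollary~\ref{c:convex} (with its parameter $\lambda$ equal to $3$) give an $\Omega(\sigma^{3/2})$-witness in one of the first two summands.

Otherwise $\pr[h\ne s]\le2\sigma$ for some sign $s$, and hence $\pr[f\ne s]\ge\max\{\eps/2,\bias(f)\}\ge\gamma/2$. If $\lambda\ge\ln(2/\gamma)$, then with probability at least $1/2$ the space $V_0$ contains a $\tau_0$-witness $q$ against $s$. By Cauchy--Schwarz,
\[
\E[q\1\{h=s\}]\ge(\tau_0-\sqrt{2\sigma})\|q\|_2=\tau_0\|q\|_2/2 .
\]
So $q\1\{h=s\}$ is a $(\tau_0/2)$-witness against $h$.

Thus, for a suitable $\tau=\eps^{O(1)}$, the hypothesis $h$ returned by Theorem~\ref{thm:red} is $\eps$-close to $f$ provided that
\begin{equation}\label{eq:either}
\bias(h)>2\sigma\qquad\text{or}\qquad\lambda\ge\ln(2/\gamma).
\end{equation}

Since $\gamma$ is unknown, we run the algorithm for $\lambda=1,2,\dots$, each time with failure probability $O(\delta/\lambda_{\max})$. After each run we estimate $\bias(h)$ within $\eps/2$. We stop and output $h$ if the estimate is at least $3\eps/2$ or if $\lambda=\lambda_{\max}$. In both cases~\eqref{eq:either} holds, so the output is correct.

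If $\bias(f)\ge3\eps$, the run with $\lambda=\lceil\ln(2/\gamma)\rceil$ returns a hypothesis of bias at least $2\eps$, so we stop by then. Otherwise $\gamma<3\eps$ and $\lambda_{\max}\le\ln(6/\gamma)+1$. In either case only values $\lambda\le\ln(1/\gamma)+O(1)$ are used, which gives the stated running time.
\end{proof}

\begin{remark}\label{rem:kls}
The proof gives $k=O(\psi\log(1/\gamma))^{O(1)}$ for any $\psi$ for which Fact~\ref{f:kls} holds in dimension $d$. The earlier bound $\psi^2=O(\log d)$~\cite{Kla23} thus gives $k=\poly(\log d,\log(1/\gamma))$. One can also skip Section~\ref{sec:shallow} and take $V_0=\cP_{O(\lambda^2e^\lambda)}$, by Corollary~\ref{c:convex}. This gives $k=O(\gamma^{-1}\log^2(1/\gamma))$ without using any Poincar\'e inequality.
\end{remark}

For well-behaved distributions we need the following lemma, proved in Appendix~\ref{app:wb}.

\begin{lemma}\label{l:wb}
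Let $\Dx$ be well-behaved and $|t^*|\le R/2$. There is a witness finder of cost $\poly(d/\eps)$ for which every unit $\ell$ with $\pr[h_\ell\ne f]>\eps$ is $\eps^{O(1)}$-exposed.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:wb}]
Apply Theorem~\ref{thm:red} to the finder of Lemma~\ref{l:wb}. The output is not exposed, so it is $\eps$-close to $f$.
\end{proof}

\appendix
\section{Omitted Proofs}

\subsection{Proofs of Facts~\ref{f:tsy} and~\ref{f:reg}}\label{app:facts}

\begin{proof}[Proof of Fact~\ref{f:tsy}]
Let $t=(\mu/2A)^{(1-\alpha)/\alpha}$. The noise condition at $1/2$ gives $A^{-(1-\alpha)/\alpha}\le1/2$, so $t\le1/2$. The condition at $t$ gives $\pr[\nu\le2t]\le\mu/2$. Hence $\E[\nu\1_S]\ge t\mu\ge(\mu/2A)^{1/\alpha}$.
\end{proof}

\begin{proof}[Proof of Fact~\ref{f:reg}]
In both cases $\Dx$ is rounded, so $\E[\ell^2]=(\E\ell)^2+\var[\ell]\le4$. Write $\ell=\dotp{\vec a}{\x}+b$. We may assume that $\xi\le1/8$. If $\|\vec a\|\le\xi^{1/3}$, then $|\ell|\le\xi$ forces $|\dotp{\vec a}{\x}|\ge1/2$, which has probability at most $12\xi^{2/3}$.

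Otherwise, $|\ell|\le\xi$ confines $\dotp{\vec a}{\x}/\|\vec a\|$ to an interval of length at most $2\xi^{2/3}$. In the log-concave case this has probability at most $2\xi^{2/3}$. In the well-behaved case, take a unit $\vec u\perp\vec a$ and split according to whether $|\dotp{\vec u}{\x}|\le\xi^{-1/3}$. This bounds the probability by $4U\xi^{1/3}+\xi^{2/3}$.
\end{proof}

\subsection{Proof of Lemma~\ref{l:cheb}}\label{app:cheb}

The Chebyshev polynomial $T_k$ is bounded by $1$ on $[-1,1]$ and is increasing on $[1,\infty)$. For $|z|\ge1$ it equals $\frac12\big((z+\sqrt{z^2-1})^k+(z-\sqrt{z^2-1})^k\big)$. Consequently, for $u\ge0$,
\begin{equation}\label{eq:T}
|T_k(1-u)|\le e^{ku},\qquad T_k(1+u)\le e^{k\sqrt{2u}},\qquad T_k(1+u)\ge\tfrac12e^{0.88k\sqrt u}\ \text{ if }u\le1 .
\end{equation}
These bounds use, in order, $2|z|\le e^{|z|}$, $\cosh a\ge1+a^2/2$, and $\ln(1+\sqrt{2u})\ge\sqrt u\,\ln(1+\sqrt2)$.

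The tail bound of Fact~\ref{f:lc} gives $\omega\le\E X+2\lambda+1\le4\lambda$. Let
\[
k=\lceil400\lambda^2/\omega\rceil,\qquad r(z)=T_k\big(1+z/(16k)\big).
\]
Then $k\ge100\lambda$ and $400\lambda^2\le k\omega\le404\lambda^2$.

We have $|r|\le1$ on $[-32k,0]$, and $r(z)^8\le e^{|z|/2}$ for all $z\le0$. Since $\pr[X<-u]\le e^{\lambda+2-u}$, integration gives $\E[r^8\1\{X<-32k\}]\le2e^{\lambda+2-16k}\le1$. This proves the first claim.

For $z\ge\omega$, we have $r(z)\ge\frac12e^{0.22\sqrt{k\omega}}\ge\frac12e^{4.4\lambda}\ge e^{3\lambda}$. This is the second claim.

For $z\ge0$, we have
\[
r(z)^8\le e^{\sqrt{8kz}}\le e^{57\lambda\sqrt{z/\omega}}\le e^{1625\lambda+\lambda z/(2\omega)} .
\]
By~\eqref{eq:depth}, $\E[e^{\lambda X/(2\omega)}\1\{X>0\}]\le e^{\lambda/2}+1$. This proves the third claim. \qed

\subsection{Proof of Lemma~\ref{l:wb}}\label{app:wb}

Constants in this proof may depend on $L,R,U,B,\beta$. Let $\theta=c\,\eps^4$ for a sufficiently small constant $c$, and let $\sigma=(\theta/4)^{50}$. Let $h=h_\ell$ satisfy $\pr[h\ne f]>\eps$. If $\ell$ is not constant, write $h=\sign(Y)$ with $Y=\dotp{\vec v}{\x}-t$ and $\|\vec v\|=1$. The finder outputs a spanning set of
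\[
\sum_{s=\pm1}\1\{h=s\}\big(\cP_{O(1)}+G_1\cP_3\big),
\]
where the weight $G_1$ is computed as in Case 3 below, and $G_1=0$ if $\ell$ is constant.

\paragraph{Case 1: $\ell$ is constant or $|t|>3R/4$.}
Project onto a plane that contains $\vec v^*$ and, if it is defined, $\vec v$. On the disc of radius $3R/4$, $h$ equals a constant $s$. Let $X=-s(\dotp{\vec v^*}{\x}-t^*)$. Since $|t^*|\le R/2$, the density lower bound gives $\pr[h=s,\ X\ge R/8]=\Omega(1)$.

Let $r(z)=T_k(1+\beta z/(4k))$ and $q=\1\{h=s\}Xr(X)^2$. By~\eqref{eq:T}, the negative part of $q$ has mean at most $\E[|X|e^{\beta|X|/2}]=O(1)$, uniformly in $k$. Also by~\eqref{eq:T}, the minimum of $r$ on $[R/8,\infty)$ tends to infinity with $k$. So a constant $k$ gives $\E[q]\ge1$ and $\|q\|_2=O(1)$.

\paragraph{Case 2: $\|\ell+\ell^*\|\le\theta$.}
Take $q=-h\ell^*$. By Fact~\ref{f:reg}, $\E[q]\ge\E|\ell|-2\theta=\Omega(1)$ and $\|q\|_2\le2$.

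\paragraph{Case 3: $|t|\le3R/4$ and $\|\ell+\ell^*\|>\theta$.}
For every $\xi>0$, Fact~\ref{f:reg} gives $\pr[h\ne f]\le C_1\xi^{1/3}+4\|\ell-\ell^*\|^2/\xi^2$. Taking $\xi=(\eps/2C_1)^3$ shows that $\|\ell-\ell^*\|>\theta$. Hence $\ell^*$ is at distance at least $\theta/2$ from the line spanned by $\ell$. We can therefore write
\[
\ell^*=aY+b\dotp{\vec u}{\x}+b_0,\qquad|a|,|b|\le1,\qquad\sqrt{b^2+b_0^2}\ge\theta/2=2\sigma^{0.02},
\]
with a unit $\vec u\perp\vec v$ and $b_0=O(1)$. Let $H=\{|Y|<\sigma\}$. We claim that
\begin{equation}\label{eq:band}
\E[\1_H(1+|\ell^*|^3)]\le\sigma^{0.9},\qquad\pr\big[H\cap\{|\ell^*|\le\sigma^{0.1}\}\big]=O(\sigma^{1.05}).
\end{equation}
For the first bound, the region $|\dotp{\vec u}{\x}|\le\ln^2(1/\sigma)$ contributes $O(\sigma\ln^8(1/\sigma))$ by the density upper bound, and the rest contributes $O(\sigma)$ by the tail bound. For the second, the event implies $|b\dotp{\vec u}{\x}+b_0|\le2\sigma^{0.1}$. If $|b|\ge\sigma^{0.05}$, this confines $\dotp{\vec u}{\x}$ to an interval of length $4\sigma^{0.05}$, and the density bound applies. Otherwise it forces $|\dotp{\vec u}{\x}|\ge\sigma^{-0.03}$, and the tail bound applies.

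We now reweight $H$ so that its two halves have nearly the same mass and mean. Let $\phi(z)=\int_0^z\min\{1,\max\{0,u\}\}\,du$. Let $\ell_0$ minimize the strongly convex function
\[
\Phi(\ell')=\E[\1_H\,\phi(1-h\ell')]+\tfrac12\sigma^{2.8}\|\ell'\|^2
\]
over affine functions $\ell'$, and put $G_0=\1_H\,\phi'(1-h\ell_0)\in[0,1]$. From $\Phi(\ell_0)\le\Phi(0)=\pr[H]/2$ and~\eqref{eq:band}, we get $\|\ell_0\|\le\sigma^{-0.95}$. The gradient of $\Phi$ vanishes at $\ell_0$, so
\begin{equation}\label{eq:center}
|\E[G_0h\ell^*]|=\sigma^{2.8}|\dotp{\ell_0}{\ell^*}|\le\sigma^{1.85}.
\end{equation}

Next we bound the mass of $G_0$ from below. Write $\ell_0=a'Y+W$, where $W$ is an affine function of $\dotp{\vec u'}{\x}$ for a unit $\vec u'\perp\vec v$. On $H$ we have $|a'Y|\le\sigma^{0.05}\le1/2$. For each value of $\dotp{\vec u'}{\x}$ in $[-R/4,R/4]$, at least one of the two halves of $H$ has $hW\le0$, and there $G_0\ge1/2$. In the plane spanned by $\vec v$ and $\vec u'$, these points have area at least $R\sigma/2$ and lie in the disc of radius $R$. Hence $\E[G_0]\ge LR\sigma/4$. By~\eqref{eq:band},
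\begin{equation}\label{eq:second}
\E[G_0(\ell^*)^2]\ge\sigma^{0.2}\big(LR\sigma/4-O(\sigma^{1.05})\big)\ge\sigma^{1.3}.
\end{equation}

Let $q_0=-h\ell^*(1-\sqrt\sigma\,h\ell^*)^2$. The tail bound gives $\|q_0\|_2=O(1)$. Expanding the square and using \eqref{eq:band}--\eqref{eq:second},
\[
\E[G_0q_0]\ge-\sigma^{1.85}+2\sigma^{1.8}-\sigma^{1.9}\ge\sigma^{1.8}.
\]

The finder approximates $\ell_0$ by stochastic gradient descent on $\Phi$ over the ball of radius $1/\sigma$. The stochastic gradients have second moment $O(d)$. After $n$ steps, the expected squared distance to $\ell_0$ is therefore $O(d\sigma^{-5.6}/n)$~\cite[Lemma 1]{RSS12}. So in time $\poly(d/\sigma)$, with probability at least $1/2$, it finds $\ell_1$ with $\|\ell_1-\ell_0\|\le\sigma^2$. Put $G_1=\1_H\,\phi'(1-h\ell_1)$. Since $\phi'$ is $1$-Lipschitz, $\|G_1-G_0\|_2\le2\sigma^2$. Thus $\E[G_1q_0]\ge\sigma^{1.8}/2$ and $\|G_1q_0\|_2=O(1)$.

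In all three cases, with probability at least $1/2$, the output space contains a $\sigma^2$-witness against $h$. Since $\sigma^2=\eps^{O(1)}$, the lemma follows. \qed

\end{document}
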